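# The Price of Protecting $N$ Dependent Messages on a Slotted Multiple Access Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Sharma showed that secrecy for recent messages costs no rate on a slotted multiple access wiretap channel when the messages are independent. We study messages drawn from a correlated memoryless source and require the messages of any $N$ slots to be jointly secret. We use weak secrecy, fix the number of slots in a frame before the slot length grows, and assume that every user has a positive secrecy rate.

For two users the answer is governed by the maximal correlation $\rho$ of the source. If $\rho=1$, secrecy is still free. If $\rho<1$ and the eavesdropper's channel has full rank, the gain of joint source-channel coding over separation is $O(N\rho^N)$, however noisy that channel is. This exponent is exact when only the sum-rate constraint is active and dependence between the optimal inputs raises the sum rate. In that case a scheme which uses previous messages as spreading sequences gains $\Omega(\rho^N)$. For any number of users, the gain vanishes as $N\to\infty$ on every channel with a full-rank eavesdropper if and only if the source has no Abelian embedding.

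---

Wyner [1] showed that channel noise can hide a message from an eavesdropper (Eve), in general at a rate below the capacity of the legitimate receiver (Bob). The multiple access wiretap channel (MAC-WT) was studied by Tekin and Yener [2], and by Wiese and Boche [3] for encoders with a common message. The same rate loss appears there.

The loss can be avoided if only a few messages have to be secret at a time. This is done by secure multiplex coding in [4] and by using earlier messages as keys in [5]. Shah and Sharma [6] carried the second idea to a slotted MAC-WT. With key buffers they reach the whole Shannon capacity region while any fixed number of recent messages stays secret. These results are for independent uniform messages.

The users of a MAC often hold dependent data. They can compress it by Slepian–Wolf coding [7] and then use an ordinary MAC code. We call this *separation* and denote its rate, in source symbols per channel use, by $r_{\rm sep}$. Cover, El Gamal and Salehi [8] did better by letting the channel inputs inherit the dependence of the data. Their scheme is not optimal [9], and no computable general formula is known for the optimal rate $r_0$. Kang and Ulukus [10], building on Witsenhausen [11], bounded the dependence of the inputs by the maximal correlation $\rho$ of the source. Heidari and Pradhan [12] showed that three users can also exploit linear relations among their data. Bounds for correlated sources on a MAC-WT, under equivocation constraints on the whole source, appear in [13].

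Secrecy works against the gain $r_0-r_{\rm sep}$. Independent one-time pads make the inputs independent. Padding with earlier messages, as in [6], keeps some dependence but is no longer secret. For two correlated uniform bits, the sum of the two ciphertexts is the sum of two biased bits, one of which is a function of the current messages.

In this paper we find how much of the gain survives. Let $r_N$ be the best rate at which the messages of any $N$ slots can be kept secret. For two users with $0<\rho<1$, under the conditions stated in the abstract, we prove
$$
\lim_{N\to\infty}(r_N-r_{\rm sep})^{1/N}=\rho .
$$
Thus separation is strictly suboptimal for every $N$, and each further protected message multiplies the gain, on average, by $\rho$. If $\rho=1$, previous messages preserve the entire gain and $r_N=r_0$. For more users we identify exactly the sources whose gain can survive as $N\to\infty$. This last result uses an inverse theorem of Bhangale, Khot, Liu and Minzer [14].

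Section 1 gives the model and recalls known results. Section 2 states the main theorem and presents the coding scheme, and Section 3 proves the converse. Section 4 treats messages with a common part, and Section 5 treats $K$ users. Section 6 concludes the paper. The lemmas used in the proofs are in the Appendix.

Logarithms are to base 2 and all alphabets are finite. A superscript $(j)$ refers to user $j$, and $(J)$ to a set of users. We ignore integer rounding that changes a length by $O(1)$.

## 1. Multiple Access Wiretap Channel with Dependent Messages

There are $K\ge2$ users and a memoryless channel $p(y,z|x)$, where $x=(x_1,\dots,x_K)\in\mathcal X$. Bob receives $y$ and Eve receives $z$. The source symbol $S=(S^{(1)},\dots,S^{(K)})\in\mathcal S$ has law $\mu$ and $H(S)>0$. Every letter of each user's source alphabet has positive probability.

**Definition 1.1.** A *frame* consists of $T$ slots of $n$ channel uses, with source rates $s_1,\dots,s_T\ge0$. The message $W_t$ of slot $t$ consists of $\lfloor s_tn\rfloor$ independent copies of $S$, and different slots are independent. User $j$ sees only $W_t^{(j)}$. It forms its input in slot $t$ from its messages up to that slot and from private randomness. Bob decodes $W_t$ at the end of slot $t$. There is no feedback and no shared key.

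Let $P_e$ be the probability of any decoding error in the frame. Write $W,\overline X,\overline Y,\overline Z$ for all messages, inputs and outputs of the frame, and put $W_A=(W_t)_{t\in A}$. The leakage is
$$
L_N=\max_{|A|\le N}I(W_A;\overline Z).
$$

**Definition 1.2.** For $N\geq1$, a rate $r$ is *$N$-achievable* if there are $T$ and $s_1,\dots,s_T$ with average $r$ such that, for every $\epsilon>0$ and all large $n$, some code has $P_e\le\epsilon$ and $L_N\le n\epsilon$. The supremum of these rates is $r_N$.

Frames can be repeated independently forever. The collective criterion of [6] protects each single message and each window of recent messages, so it implies our requirement with $N=1$. Conversely, interleaving independent frames puts the slots of a window in different frames. In our model that criterion therefore has optimal rate $r_1$, whatever the window length.

Let $r_0$ be the supremum of the rates of ordinary lossless source-channel block codes, with no secrecy. A frame is such a code, so $r_0\ge r_1\ge r_2\ge\cdots$.

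The scheme of [6] needs a positive secrecy rate to start, and we assume the same throughout.

**Assumption (P).** Each user can send a uniform message at some positive rate, with vanishing error and leakage $o(n)$, while the other users send independent random inputs that carry no message.

Eve has *full rank* if the distributions $p(z|x)$, $x\in\mathcal X$, are linearly independent. This holds for almost every channel with $|\mathcal Z|\ge|\mathcal X|$. It also holds if Eve sees $x$ with any positive probability and an erasure otherwise.

We recall the performance of separation [7], [15], [16].

**Theorem 1.1.** The rate $r_{\rm sep}$ is the largest $r$ for which some inputs, independent given a time-sharing variable $\Theta$, satisfy
$$
rH(S^{(J)}|S^{(J^c)})\le I(X^{(J)};Y|X^{(J^c)},\Theta)\quad\text{for all }J. \tag{1}
$$
There is a vector $R$ in the Slepian–Wolf region with $\sum_jR_j=H(S)$ such that $r_{\rm sep}R$ lies in the Shannon capacity region.

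We use two more standard facts. Every point of a Slepian–Wolf region, with or without decoder side information, dominates a point of minimum sum rate. Also, a MAC code can carry dependent, nonuniform indices: add independent uniform shifts to them, and then fix the best shifts.

For $K=2$ the *maximal correlation* $\rho$ is the maximum of $\mathbb E[\phi_1(S^{(1)})\phi_2(S^{(2)})]$ over functions of mean zero and variance at most one. It equals 1 exactly when the two components have a nonconstant common function [11].

## 2. Enhancing the Secrecy Rate Beyond Separation

**Definition 2.1.** Let $K=2$ and let $C_\Sigma$ be the sum capacity of Bob's MAC. We say that *dependence helps* if $C_\Sigma$ is attained by a product law $P=P_1\times P_2$ with the following two properties.

1. Some joint law on the support of $P$ has $I(X;Y)>C_\Sigma$.
2. Only the sum-rate constraint is active. That is, with $I_1=I(X^{(1)};Y|X^{(2)})$ and $I_2=I(X^{(2)};Y|X^{(1)})$ computed under $P$,
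$$
\frac{H(S^{(1)}|S^{(2)})}{H(S)}<\frac{I_1}{C_\Sigma},\qquad
\frac{H(S^{(2)}|S^{(1)})}{H(S)}<\frac{I_2}{C_\Sigma},\qquad C_\Sigma<I_1+I_2 .
$$

In this case $r_{\rm sep}=C_\Sigma/H(S)$. We can now state the main theorem.

**Theorem 2.1.** Assume (P). There are positive constants $c,C$, independent of $N$, such that the following hold for all $N\ge1$.

(a) For any number of users, $r_N\ge r_{\rm sep}$.

(b) If $K=2$, $0<\rho<1$ and dependence helps, then $r_N\ge r_{\rm sep}+c\rho^N$.

(c) If $K=2$, $\rho<1$ and Eve has full rank, then $r_N\le r_{\rm sep}+CN\rho^N$. If also $p(y|x)>0$ for all $x,y$, then $r_N\le r_{\rm sep}+C\rho^N$.

Part (c) is proved in Section 3. Part (a) adapts the result of [6] to compressed messages, and its proof supplies the encryption step for (b). Below, constants in $O(\epsilon n)$ may depend on $T$ and $N$.

*Proof of (a).* Fix $r<r_{\rm sep}$. The frame opens with slots that carry no message. In them the users take turns to send independent uniform keys $\Gamma^{(j)}$ of $\lambda=\lceil Nrn\log|\mathcal S|\rceil$ bits. By (P), this takes a number of slots that depends neither on $n$ nor on the rest of the frame, and $I(\Gamma;\overline Z_{\rm key})=o(n)$.

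All later slots have source rate $r$. Their messages are compressed at the rates of Theorem 1.1 plus $\epsilon$. Let $M^{(j)}$ be the string of all indices of user $j$. The user sends the successive pieces of
$$
\widetilde M^{(j)}=M^{(j)}\oplus G_j\Gamma^{(j)} \tag{2}
$$
with a MAC code, where $G_j$ is the public matrix of Lemma A.1. The pad is known in advance, so encoding and decoding are causal. For small $\epsilon$ the error probability vanishes.

Let $\Lambda$ be the total length of $M$. Then $\Lambda\le H(W)+O(\epsilon n)$, while Fano's inequality gives $H(M)\ge H(W)-o(n)$. Each $W_A$ takes at most $2^\lambda$ values. Hence, by Lemma A.1,
$$
I(W_A;\overline Z)\le I(\Gamma;\overline Z_{\rm key})+I(W_A;\widetilde M)=O(\epsilon n).
$$
The frame does not depend on $\epsilon$, and long frames have average rate close to $r$. ∎

For (b), each user spends part of each slot sending an uncoded *sketch* of its current message, spread by $N+1$ of its previous messages. The two users' sketches have correlation of order $\rho^N$. Even so, the pair looks like memoryless noise to someone who knows any $N$ messages. The construction combines product codewords, as in Sourlas codes [17], with random hyperplane rounding [18].

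*Proof of (b).*

*Input law.* On the support of $P$ put $d(x)=D(p(\cdot|x)\|P_Y)-C_\Sigma$, where $p(\cdot|x)$ is Bob's channel. Each $P_j$ is optimal when the other is fixed, so $d$ has zero conditional mean given either input. By property 1, $d$ is not identically zero. Its singular value decomposition therefore gives functions $\alpha_j(x_j)$, with mean zero under $P_j$ and $|\alpha_j|\le1$, such that $\mathbb E_P[\alpha_1\alpha_2d]>0$. Define
$$
P_\tau(x)=P(x)\bigl(1+\tau\alpha_1(x_1)\alpha_2(x_2)\bigr),
$$
and let $I(\tau)$ be $I(X;Y)$ under $P_\tau$. Since $I'(0)=\mathbb E_P[\alpha_1\alpha_2d]$, there are $c_1,\tau_0>0$ with
$$
I(\tau)\ge C_\Sigma+c_1\tau\qquad(0\le\tau\le\tau_0). \tag{3}
$$
We take $\tau=\frac2\pi\arcsin\rho^{N+3}$. Since $r_N$ is nonincreasing, it suffices to treat $N$ so large that $\tau\le\tau_0$.

*Rates.* Property 2 gives a Slepian–Wolf pair $(R_1,R_2)$ with $R_1+R_2=H(S)$ and $r_{\rm sep}R_j<I_j$ for both $j$. Let $\kappa_0$ be the constant of Lemma A.2. Fix $\kappa\in(0,\kappa_0]$, independently of $N$, so small that $\kappa\log|\mathcal X|<H(S)$ and every $r\le C_\Sigma/(H(S)-\kappa\log|\mathcal X|)$ satisfies
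$$
r<2r_{\rm sep},\qquad r(R_j+\kappa\log|\mathcal X|)<(1-\kappa r)I_j\quad(j=1,2). \tag{4}
$$
We will show that $r_N\geq r$ whenever
$$
r<\frac{C_\Sigma}{H(S)-\kappa\,(I(\tau)-C_\Sigma)} . \tag{5}
$$
By (3), this proves (b).

*Frame.* The frame starts with key slots as in (a). Then come $N+1$ *seed slots* of source rate $r/2$, and $T_1$ *data slots* of source rate $r$. Since $r/2<r_{\rm sep}$, the seed messages are compressed and sent as in (a).

Fix a large integer $b$ and call $b$ source symbols a *block*. Divide the messages of the frame into $rn/2b$ independent *groups*. A group has one block from each seed slot, denoted $B=(B_0,\dots,B_N)$, and two blocks $B_t',B_t''$ from each data slot $t$.

*Sketches.* Let $\phi_1,\phi_2$ attain $\rho$. For a block $F$, apply $\phi_j$ to user $j$'s $b$ symbols and normalize the result to a unit vector $e_j(F)\in\mathbb R^b$. If the result is zero, use a fixed unit vector. In slot $t$, user $j$ can compute the unit vector
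$$
v_j(t)=e_j(B_0)\otimes\cdots\otimes e_j(B_N)\otimes e_j(B_t')\otimes e_j(B_t'').
$$
For $u=\pm1$, let $\psi_j(u,\cdot)$ map a standard Gaussian variable to an input letter with law $P_j(x_j)(1+u\alpha_j(x_j))$. Put $k=\lfloor2\kappa b\rfloor$. For each $t$ and each $i\le k$, draw three independent standard Gaussian vectors $g,g_1,g_2$, and set
$$
U_{t,i}^{(j)}=\psi_j\bigl(\operatorname{sgn}\langle g,v_j(t)\rangle,\ \langle g_j,v_j(t)\rangle\bigr). \tag{6}
$$
If $\langle v_1(t),v_2(t)\rangle$ has its typical value $\rho^{N+3}$, the two signs have correlation $\tau$, and $U_{t,i}$ has law $P_\tau$.

The Gaussian vectors are public and are the same in every group. Let $\mathsf D(U|V)$ denote the average divergence of the conditional law of a string $U$, given $V$, from the i.i.d. law $P_\tau$. By Lemma A.2 the vectors can be fixed so that, within one group, as $b\to\infty$,
$$
\mathsf D(U_t|B)=o(b)\ \text{ for all }t,\qquad \mathsf D(U|W_A)=o(b)\ \text{ for all }|A|\le N. \tag{7}
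$$
Here $U$ consists of the sketches of all data slots.

*Encoding and decoding.* In data slot $t$ the users send the sketches of all groups uncoded, in at most $\kappa rn$ channel uses. Let $Y_t$ be Bob's output for the sketch of one group. In the rest of the slot they use a MAC code to send two pairs of Slepian–Wolf indices, computed across the i.i.d. groups.

- The first pair describes $U_t$ to a decoder that knows $(Y_t,B)$. It is not encrypted.
- The second pair describes $(B_t',B_t'')$ to a decoder that knows $(U_t,B)$. It is encrypted by (2).

Each pair has minimum sum rate, up to an excess of $\epsilon$ per channel use. Side information enlarges the Slepian–Wolf region, so the second pair can be chosen with at most $2bR_j$ bits per group for user $j$. The first needs at most $k\log|\mathcal X|$ bits per group. By (4), both individual MAC constraints hold for small $\epsilon$.

Since $U_t$ is a function of $(B,B_t',B_t'')$, the total number of index bits per group is
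$$
H(U_t|Y_t,B)+H(B_t',B_t''|U_t,B)=2bH(S)-I(U_t;Y_t|B).
$$
Let $P_{\tau,Y}$ be Bob's output law under $P_\tau$. Data processing for divergence gives
$$
I(U_t;Y_t|B)\ge\sum_{i\le k}\mathbb E\,D\bigl(p(\cdot|U_{t,i})\,\|\,P_{\tau,Y}\bigr)-\mathsf D(U_t|B)=kI(\tau)-o(b).
$$
The last step holds because, by (7) and Pinsker's inequality, the average law of $U_{t,i}$ tends to $P_\tau$. So, up to terms that vanish with $\epsilon$ and $1/b$, the total index rate is at most $r(H(S)-\kappa I(\tau))$. By (5), this is less than $(1-\kappa r)C_\Sigma$. For large $b$ and small $\epsilon$, Bob therefore decodes the indices, then the sketches, and then $W_t$, with vanishing error.

*Leakage Rate Analysis.* Let $\overline U$ collect all sketches of the frame. Let $M$, of total length $\Lambda$, collect the seed indices and the second index pairs. Outside the key slots, every channel input is a function of $(\overline U,\widetilde M)$. Hence
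$$
I(W_A;\overline Z)\le I(\Gamma;\overline Z_{\rm key})+I(W_A;\overline U)+I(W_A;\widetilde M|\overline U). \tag{8}
$$
The first term is $o(n)$. The second is at most $\epsilon n$ for large $b$, by (7).

For the third term, note that $(M,\overline U)$ determines $W$ with vanishing error, and that the data slots are independent given the seed messages. Therefore
$$
H(M|\overline U)\ge H(W_{\rm seed}|\overline U)+\sum_tH(W_t|\overline U_t,W_{\rm seed})-o(n).
$$
Our choice of rates gives
$$
\Lambda\le H(W_{\rm seed})+\sum_tH(W_t|\overline U_t,W_{\rm seed})+O(\epsilon n).
$$
Subtracting, $\Lambda-H(M|\overline U)\le I(W_{\rm seed};\overline U)+O(\epsilon n)$. In each group $I(B;U)\le\sum_t\mathsf D(U_t|B)=o(b)$, so this difference is $O(\epsilon n)$ for large $b$. Lemma A.1, with side information $\overline U$, now bounds the third term of (8) by $O(\epsilon n)$.

The number of slots and their source rates depend on neither $\epsilon$ nor $b$. So the average rate of the frame is $N$-achievable, and it tends to $r$ as $T_1\to\infty$. ∎

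## 3. Converse for the Discrete Memoryless MAC-WT

A function $f$ of $m$ i.i.d. symbols has the orthogonal Efron–Stein decomposition $f=\sum_{D\subseteq\{1,\dots,m\}}f_D$. The term $f_D$ depends only on the symbols in $D$ and has mean zero in each of them. Write $f^{\le N}=\sum_{|D|\le N}f_D$. We will see that secrecy removes these low-degree terms from the channel inputs, apart from a contribution that acts as time sharing.

Call $\theta$ *admissible at level $N$* if there is a constant $C'$ such that
$$
\Bigl|\mathbb E\prod_{l=1}^Kf_l\Bigr|\le\theta+C'\,\|f_j^{\le N}\|_2 \tag{9}
$$
for every $j$, all large $m$, and all $[-1,1]$-valued functions $f_l$ of user $l$'s $m$ source symbols.

For a joint input law $\pi$, let $\Psi_J(\pi)=I(X^{(J)};Y|X^{(J^c)})$. Let $\omega$ be a concave nondecreasing modulus of continuity, in $\ell_1$ distance, for all the $\Psi_J$. Let $H_{\min}$ be the smallest positive value of $H(S^{(J)}|S^{(J^c)})$. For $\eta>0$, choose an $\eta$-net in $\ell_1$ for each user's input distributions, with at most $q_\eta$ points.

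**Theorem 3.1.** If Eve has full rank and $\theta$ is admissible at level $N$, then for every $\eta>0$,
$$
r_N\le r_{\rm sep}+\frac1{H_{\min}}\,\omega\Bigl((K-1)\bigl(\eta+|\mathcal X|\,q_\eta^{K-2}\,\theta\bigr)\Bigr).
$$

*Proof.* Take codes of rate $r$, with $T$ fixed, $P_e\to0$ and $L_N=o(n)$. Put $\nu=nT$. Along a subsequence, Lemma A.3 provides variables $Q=(Q_1,\dots,Q_K)$. Each $Q_j$ is generated privately from $\overline X^{(j)}$, and $I(Q_j;\overline X^{(j)})=o(n)$. Let $p_{j,i}$ be the law of $X_i^{(j)}$ given $Q_j$, and let $c_{j,i}$ be a nearest point of the net. Put $c_i=(c_{1,i},\dots,c_{K-1,i})$.

*The inputs are nearly independent.* Let $\pi_i$ be the law of $X_i$ given $c_i$. Let $\widehat\pi_i$ be the product of $c_{1,i},\dots,c_{K-1,i}$ and the law of $X_i^{(K)}$ given $c_i$. Set $\Delta=\nu^{-1}\sum_i\mathbb E\|\pi_i-\widehat\pi_i\|_1$. Writing $1_l=1\{X_i^{(l)}=x_l\}$ and telescoping, we obtain
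$$
\Delta\le\frac1\nu\sum_i\sum_{j<K}\sum_{x,c}\Bigl|\mathbb E\Bigl[1\{c_i=c\}\,\bigl(1_j-c_{j,i}(x_j)\bigr)\prod_{l<j}c_{l,i}(x_l)\prod_{l>j}1_l\Bigr]\Bigr| .
$$
For each $j$, replacing $c_{j,i}(x_j)$ by $p_{j,i}(x_j)$ changes the bound by at most $\eta$.

Now fix $j$, $x$ and the coordinates of $c$ other than the $j$th. Absorb the signs of the expectations into a function $\beta_i(Q_j)\in\{-1,1\}$. The sum over the $j$th coordinate of $c$ then becomes the expectation of a product of $K$ factors. Each factor is bounded by one and belongs to one user. The factor of user $j$ is $(1_j-p_{j,i}(x_j))\beta_i(Q_j)$.

Given $W$, these factors are independent, and the mean of the $l$th depends only on $W^{(l)}$. So (9) applies to the conditional means. By Lemma A.3, its last term tends to zero on average over $i$. Hence
$$
\Delta\le(K-1)\bigl(\eta+|\mathcal X|\,q_\eta^{K-2}\,\theta\bigr)+o(1). \tag{10}
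$$

*The rate bound.* We have $I(W;Q)\le\sum_jI(\overline X^{(j)};Q_j)=o(n)$. Also, $\overline X^{(J^c)}$ is independent of $W^{(J)}$ given $(W^{(J^c)},Q)$. Fano's inequality therefore gives
$$
\begin{aligned}
\nu rH(S^{(J)}|S^{(J^c)})&\le I(W^{(J)};\overline Y\,|\,W^{(J^c)},Q,\overline X^{(J^c)})+o(n)\\
&\le\sum_i\bigl[H(Y_i|X_i^{(J^c)},c_i)-H(Y_i|X_i)\bigr]+o(n)\\
&=\sum_i\mathbb E\,\Psi_J(\pi_i)+o(n)\\
&\le\sum_i\mathbb E\,\Psi_J(\widehat\pi_i)+\nu\,\omega(\Delta)+o(n).
\end{aligned}
$$
The $\widehat\pi_i$ are product laws and do not depend on $J$. Thus $r-\omega(\Delta)/H_{\min}-o(1)$ satisfies (1), with $\Theta=(i,c_i)$ and $i$ uniform. Together with (10), this proves the theorem. ∎

*Proof of Theorem 2.1(c).* For two users, $\mathbb E[f_{1,D}f_{2,D'}]=0$ if $D\ne D'$, and
$$
|\mathbb E[f_{1,D}f_{2,D}]|\le\rho^{|D|}\|f_{1,D}\|_2\|f_{2,D}\|_2 .
$$
Both facts follow by tensorizing the singular value decomposition of the source [11], [19]. By Cauchy–Schwarz, $\theta=\rho^{N+1}$ is admissible. Since $q_\eta^{K-2}=1$, we may let $\eta\to0$ in Theorem 3.1 to get
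$$
r_N\le r_{\rm sep}+\omega\bigl(|\mathcal X|\rho^{N+1}\bigr)/H_{\min}. \tag{11}
$$
Continuity of entropy allows $\omega(t)=O(t\log(1/t))$ as $t\to0$. If all $p(y|x)$ are positive, the $\Psi_J$ have bounded gradients, and we may take $\omega(t)=O(t)$. ∎

*Example.* Let the source be two uniform bits with correlation $\rho\in(0,1)$. Let Bob receive the integer sum of two binary inputs. Let Eve see both inputs with a fixed probability in $(0,1)$, and an erasure otherwise. Then (P) holds and Eve has full rank. Uniform inputs give $C_\Sigma=3/2<\log3$ and $I_1=I_2=1$, so dependence helps. Hence $(r_N-r_{\rm sep})^{1/N}\to\rho$.

Without secrecy, the users can send every source symbol uncoded and resolve the remaining uncertainty by separation. With $H_+=H(S^{(1)}+S^{(2)})=\frac32+\frac\rho2-O(\rho^2)$, this gives
$$
r_0\ge\frac{3/2}{H(S)-H_++3/2}=r_{\rm sep}+\Omega(\rho)\qquad(\rho\to0).
$$
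But (11) gives $r_1-r_{\rm sep}=O(\rho^2\log(1/\rho))$. So $r_{\rm sep}<r_1<r_0$ for small $\rho$. With dependent messages, even the recent-message criterion of [6] costs rate, and the cost stays bounded away from zero however rarely Eve listens.

*Remark (strong secrecy).* The upper bounds also hold under the stronger requirement $L_N\to0$. The lower bounds are proved for weak secrecy only.

## 4. MAC-WT with a Common Part

If the users' data have a common part, previous messages give them a key that they all know. They can then apply the same secret permutation to their messages, which preserves the joint law of the data.

**Theorem 4.1.** Assume (P). Suppose that $\sigma_1(S^{(1)})=\dots=\sigma_K(S^{(K)})$ almost surely, for some nonconstant functions $\sigma_j$. Then $r_N=r_0$ for every $N$. In particular, this holds for two users with $\rho=1$.

*Proof.* Fix $0<r<r_0$ and put $m=\lfloor rn\rfloor$. We may take the $\sigma_j$ to be binary.

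*A small family of permutations.* We thin out the symmetric group, as in [20]. Let $q=2^{am}$ with $a=\lceil\log|\mathcal S|\rceil+1$, and draw $q$ independent uniform permutations of $m$ positions. For two words in the same type class $\mathcal T$, the expected number of permutations taking one to the other is $q/|\mathcal T|\ge2^m$. By the Chernoff and union bounds, for large $m$ we can fix the family so that all these numbers are at most $2q/|\mathcal T|$. A uniform member $\Pi$ of the family then satisfies
$$
I(W_t;\Pi W_t)\le1+H(\text{type of }W_t)=O(\log n). \tag{12}
$$

*Coding scheme.* By (P), there is $s>0$ such that, within one slot, the users can send fresh keys followed by one-time-padded messages of $\lfloor sn\rfloor$ symbols. The first $T_1$ slots are used in this way. Eve's observation $\overline Z'$ of them satisfies $I(W;\overline Z')=o(n)$.

For a large enough fixed $T_1$, Lemma A.4 extracts $Nam$ bits from the common parts of these messages. All users know these bits, and Bob learns them with vanishing error. Read them as the coefficients of a polynomial of degree less than $N$ over $\mathbb F_q$. Its values at distinct points select permutations $\Pi_t$ for $T_2$ further slots of source rate $r$.

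In each of these slots, every user permutes its message by $\Pi_t$. The tuple $\Pi_tW_t$ has law $\mu^{\otimes m}$, so an ordinary source-channel code delivers it. Bob then undoes the permutation.

*Leakage Rate Analysis.* Fix $A$ with $|A|\le N$. By Lemma A.4, we may treat the polynomial as uniform and independent of $W_A$ and of all later messages. This changes the joint law by $o(1)$ in total variation, and hence the mutual information below by $o(n)$.

Now the words $\Pi_tW_t$ with $t\notin A$ are independent of the polynomial and $W_A$ together. The permutations with $t\in A$ are independent and uniform. So (12) gives $I(W_A;(\Pi_tW_t)_t)=o(n)$. Including $\overline Z'$ adds at most $I(W;\overline Z')=o(n)$. Finally, $T_1$ does not depend on $T_2$, so the average rate tends to $r$ as $T_2\to\infty$. ∎

## 5. $K$-User MAC-WT

With three or more users, previous messages can supply related keys even when no two users share anything. The relevant notion comes from the theory of constraint satisfaction [14].

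**Definition 5.1.** An *Abelian embedding* of $\mu$ is a family of maps $\sigma_j$ from the users' source alphabets to an Abelian group, not all constant, such that $\sum_j\sigma_j(S^{(j)})=0$ almost surely.

For two users this amounts to a common part. A source of full support has no Abelian embedding. Three pairwise independent uniform bits with even sum have one.

**Theorem 5.1.** For any $K\ge2$, the following are equivalent.

1. The source has no Abelian embedding.
2. On every MAC-WT that satisfies (P) and has a full-rank eavesdropper, $\lim_{N\to\infty}r_N=r_{\rm sep}$.

*Proof.* Suppose there is no embedding. Theorem 1 of [14] states that for every $\theta>0$ there is $\delta>0$ with the following property. For all large $m$, any functions bounded by one with $|\mathbb E\prod_lf_l|\ge\theta$ satisfy
$$
\sum_D(1-\delta)^{|D|}\|f_{j,D}\|_2^2\ge\delta\quad\text{for every }j.
$$
If $(1-\delta)^{N+1}\le\delta/2$, this forces $\|f_j^{\le N}\|_2^2\ge\delta/2$. So $\theta$ is admissible at all large levels, with $C'=\sqrt{2/\delta}$. In Theorem 3.1, let $N\to\infty$, then $\theta\to0$, and then $\eta\to0$. With Theorem 2.1(a), this gives statement 2.

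Now suppose there is an embedding. We construct one channel on which $\inf_Nr_N>r_{\rm sep}$. The use of a linear relation follows [12]; here it must also survive encryption.

Subtract constants so that $\sigma=(\sigma_1,\dots,\sigma_K)$ vanishes at one point of the support of $\mu$. The values of the $\sigma_j$ generate a nontrivial finitely generated Abelian group, which has a quotient $\mathbb F_p$. So we may take the group to be $\mathbb F_p$. Let $\mathcal H\subseteq\mathbb F_p^K$ be the span of the values of $\sigma(S)$. The coordinates of each of its elements sum to zero.

Since $\sigma(S)$ is not constant, there is $\zeta\in(0,1]$ with $(1+\zeta)H(S|\sigma(S))\le H(S)$. Let $\gamma$ be the constant of Lemma A.4, and fix a rational $a\in(0,\gamma/4)$. Choose $\varepsilon>0$ small and then an integer $L$ large, so that
$$
(1-2\varepsilon)\Bigl(1+\frac{a\zeta}{1+a}\Bigr)L>L+K+1. \tag{13}
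$$
Put $s=(1-2\varepsilon)L/H(S)$ and $L'=\lceil2s\rceil$.

*The channel.* User $j$ sends $(x_j,x_j')\in\mathbb F_2^L\times\mathbb F_p^{L'}$. Bob receives $\sum_jx_j$ and a second output $Y'$. This output is $(x_1',\dots,x_K')$ if that tuple lies in $\mathcal H^{L'}$, and an erasure otherwise. Eve sees all inputs with probability $\varepsilon$, and an erasure otherwise. She has full rank, and (P) holds.

Let the $x_j'$ be independent with laws $p_j$. On $\mathcal H^{L'}$ each $x_j'$ is determined by the others, and $t\log(1/t)\le1$. Therefore
$$
H(Y')\le1+\sum_j\sum_{x'\in\mathcal H^{L'}}p_j(x_j')\log\frac1{p_j(x_j')}\prod_{l\ne j}p_l(x_l')\le1+K .
$$
It follows that $r_{\rm sep}H(S)\le L+K+1$.

*Coding scheme.* By taking turns with binary coset codes [21], the users can send indices over the first output at any total rate below $(1-\varepsilon)L$. With probability tending to one, the columns of the parity-check matrices at Eve's erased positions have full row rank. On that event, her view of these inputs does not depend on the indices.

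Take $T_1\ge2N$ with $aT_1$ an integer. The first $T_1$ slots have source rate $s$, and their Slepian–Wolf indices are sent in this way. The next $aT_1$ slots have source rate $(1+\zeta)s$. Since $a<\gamma/4$, Lemma A.4 extracts from the first $T_1$ messages one mask in $\mathcal H$ for every later source symbol. User $j$ knows the $j$th coordinate of each mask.

In the later slots, the users send $\sigma(S)$ plus the mask over the second output. The sum lies in $\mathcal H$, so Bob receives it and removes the mask. The first output then carries Slepian–Wolf indices for the message given $\sigma(S)$. These fit, by the choice of $\zeta$.

By Lemma A.4, the masks are asymptotically uniform given $W_A$ and all later messages. So Eve's whole observation is independent of $W_A$ up to $o(1)$ in total variation, and $L_N=o(n)$. The average rate is $s(1+a\zeta/(1+a))$. It does not depend on $N$, and by (13) it exceeds $r_{\rm sep}$. ∎

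## 6. Conclusions

For independent messages, protecting any $N$ of them costs no rate. For two users with dependent messages, this remains true if the messages have a common part. Otherwise a full-rank eavesdropper drives the optimal rate down to that of separation. When dependence helps, the gap is $\rho^{N+o(N)}$, and it is of order exactly $\rho^N$ if Bob's transition probabilities are positive. For $K$ users, a gain can persist against a full-rank eavesdropper as $N\to\infty$ precisely for sources with an Abelian embedding.

All results assume positive secrecy rates, and the converse uses that the frame length is fixed before the leakage rate tends to zero. We have not determined the constant in front of $\rho^N$.

## Appendix

The first lemma is a resolvability estimate, in the spirit of the encryption of high-entropy messages with short keys [22].

**Lemma A.1.** Let $M^{(j)}\in\mathbb F_2^{\Lambda_j}$ for $j\le K$, and put $\Lambda=\sum_j\Lambda_j$. Let $E,V_1,\dots,V_a$ be finite random variables, where each $V_l$ takes at most $2^\lambda$ values. Let the keys $\Gamma^{(j)}\in\mathbb F_2^\lambda$ be uniform, and independent of each other and of these variables. Then there are matrices $G_j$ such that the strings (2) satisfy
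$$
I(V_l;\widetilde M|E)\le a\bigl(\Lambda-H(M|E)+3K\bigr)\quad\text{for all }l.
$$

*Proof.* Fix $V=V_l$ and put $E_j=(E,M^{(1)},\dots,M^{(j-1)})$. The chain rule gives
$$
I(V;\widetilde M|E)\le\sum_j\bigl[\Lambda_j-H(\widetilde M^{(j)}|V,E_j)\bigr].
$$
Choose $G_j$ uniformly. The conditional probability of the observed $\widetilde M^{(j)}$ is a sum over keys. The true key contributes $2^{-\lambda}P(M^{(j)}|V,E_j)$. Each other key contributes $2^{-\lambda-\Lambda_j}$ on average over $G_j$. By Jensen's inequality, the average of the $j$th bracket is at most
$$
\mathbb E\log\bigl(1+2^{\Lambda_j-\lambda}P(M^{(j)}|V,E_j)\bigr)
\le1+\mathbb E\log^+\!\bigl(2^{\Lambda_j}P(M^{(j)}|E_j)\bigr)+\mathbb E\log^+\!\frac{2^{-\lambda}}{P(V|E_j)} .
$$
Here we used $P(M^{(j)}|V,E_j)\le P(M^{(j)}|E_j)/P(V|E_j)$.

If $F$ takes at most $2^v$ values, then $\mathbb E\log^+(2^{-v}/P(F|E_j))\le1$, because $\log^+y\le y$. So the last term is at most 1, and the middle term is at most $\Lambda_j-H(M^{(j)}|E_j)+1$. Sum over $j$ and $l$, and fix matrices that do no worse than the average. ∎

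The next proof is a second-moment calculation of the kind used for spiked tensors [23].

**Lemma A.2.** In the setting of Theorem 2.1(b), there is $\kappa_0>0$, independent of $N$ and $T_1$, such that for $\kappa\le\kappa_0$ the Gaussian vectors can be chosen to satisfy (7).

*Proof.* Consider $a\ge1$ data slots and $h\ge\max(a,2)$ blocks, called *hidden*, each of which is a factor in the tensors of all these slots. Let $U'$ be the sketches of these slots, and let $V$ be all blocks of the group that are not hidden. We claim that, on average over the Gaussian vectors,
$$
\mathbb E_g\,\mathsf D(U'|V)=o(b). \tag{14}
$$

Fix $\eta>0$. Call a block $F$ *typical* if $|\langle e_1(F),e_2(F)\rangle-\rho|\le\eta$ and both vectors have squared length at least $b/2$ before normalization. This has probability tending to one. Fix typical values for the blocks in $V$. Let $\widetilde P_g$ be the law of $U'$ when the hidden blocks are conditioned to be typical.

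Draw two independent copies of the hidden blocks from this conditional law, and mark the second copy with a star. The Gaussian vectors are independent across sketch positions, so
$$
\mathbb E_g\sum_u\frac{\widetilde P_g(u)^2}{P_\tau^{\otimes ak}(u)}=\mathbb E\prod_t\Xi_t^{\,k},\qquad
\Xi_t=\sum_x\frac{\Pr_g\{U_{t,1}=U^*_{t,1}=x\}}{P_\tau(x)} . \tag{15}
$$
The product is over the $a$ slots, and $x$ ranges over the support of $P$.

For the $l$th hidden block put $o_l=\max_{j,j'}|\langle e_j(F_l),e_{j'}(F_l^*)\rangle|$. By (6), $\Xi_t$ depends on eight jointly Gaussian variables. Compare their law with the reference law in which the two copies are independent and $\langle v_1,v_2\rangle=\rho^{N+3}$ in each. Under the reference law, $\Xi_t=1$.

The two covariance matrices differ entrywise by at most $(N+3)\eta+\prod_lo_l$. The reference matrix has eigenvalues at least $1-\rho$, so the total variation distance between the two laws is at most a constant times this difference. Moreover, $P_\tau\ge(1-\frac2\pi\arcsin\rho)P$. Hence, for a constant $c_2$ that depends only on $\rho$ and $P$,
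$$
\Xi_t\le\exp\Bigl(c_2(N+3)\eta+c_2\prod_lo_l\Bigr).
$$
Since $h\ge\max(a,2)$ and $o_l\le1$, the arithmetic–geometric mean inequality gives $a\prod_lo_l\le\sum_lo_l^2$. So (15) is at most
$$
e^{c_2(N+3)\eta ak}\,\bigl(\mathbb E\,e^{c_2ko_1^2}\bigr)^h .
$$

Before conditioning and normalization, each inner product in $o_1$ is a sum of $b$ independent bounded variables of mean zero. Hoeffding's inequality therefore gives $\Pr\{o_1>y\}\le32e^{-c_3by^2}$ for large $b$, where $c_3$ depends only on the source. Take $\kappa_0=c_3/(4c_2)$. Then $c_2k\le c_3b/2$, and so $\mathbb E\,e^{c_2ko_1^2}\le33$.

By Jensen's inequality, the average divergence of $\widetilde P_g$ from $P_\tau^{\otimes ak}$ is at most the logarithm of (15), which is $O(\eta b)+O(1)$. Every law of $U'$ has divergence $O(b)$. By convexity, atypical blocks therefore add only $o(b)$. Letting $b\to\infty$ and then $\eta\to0$ proves (14).

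Apply (14) to one slot $t$, with $B_t',B_t''$ hidden. This gives $\mathbb E_g\mathsf D(U_t|B)=o(b)$.

Next let $|A|\le N$, and suppose that $A$ contains $a\ge1$ data slots. At least $a+1$ seed slots then lie outside $A$. Hide their blocks, and let $U'$ be the sketches of the data slots in $A$. The remaining sketches are independent given $B$, and independent of the data blocks in $A$. The chain rule and convexity give
$$
\mathsf D(U|W_A)\le\mathsf D(U'|V)+\sum_{t\notin A}\mathsf D(U_t|B).
$$
If $A$ contains no data slot, the first term is absent. Thus each of the finitely many nonnegative quantities in (7) has mean $o(b)$, and some choice of the vectors makes their sum $o(b)$. ∎

The first step of the next proof is a form of the wringing argument [24].

**Lemma A.3.** Suppose that Eve has full rank, $T$ is fixed and $L_N=o(n)$. Along a subsequence there are finite variables $Q_j$, generated privately from $\overline X^{(j)}$, with $I(Q_j;\overline X^{(j)})=o(n)$ and the following property. For any letter $x_j$ and any functions $\beta_i$ bounded by one, which may depend on $n$, put
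$$
w_i=\bigl(1\{X_i^{(j)}=x_j\}-p_{j,i}(x_j)\bigr)\beta_i(Q_j),\qquad f_i=\mathbb E[w_i|W^{(j)}].
$$
Then $\nu^{-1}\sum_i\|f_i^{\le N}\|_2\to0$.

*Proof.* Fix $j$. Let $\Phi_n(\delta)$ be the supremum of $\nu^{-1}\sum_iI(X_i^{(j)};Q)$ over finite variables $Q$ with $I(Q;\overline X^{(j)})\le\delta\nu$. It is bounded and nondecreasing in $\delta$. Pass to a subsequence on which $\Phi_n(1/l)$ converges for every integer $l$. The limits decrease to some $\Phi^*$. Letting $l$ grow slowly with $n$, we find $Q_j$ with $I(Q_j;\overline X^{(j)})=o(n)$ whose objective tends to $\Phi^*$.

No sequence with information $o(n)$ can exceed $\Phi^*$ in the limit. Applying this to pairs $(Q_j,Q')$ gives
$$
I(Q';\overline X^{(j)}|Q_j)=o(n)\ \Longrightarrow\ \sum_iI(X_i^{(j)};Q'|Q_j)=o(n). \tag{16}
$$
Repeat this construction for each user.

Fix $A$ with $|A|\le N$ and put $h_i=\mathbb E[w_i|W_A]$. Full rank gives a function $\ell$ with $\mathbb E[\ell(Z_i)|X_i]=1\{X_i^{(j)}=x_j\}$. So $h_i$ is also the conditional mean, given $W_A$, of
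$$
\widetilde w_i=\bigl(\ell(Z_i)-p_{j,i}(x_j)\bigr)\beta_i(Q_j).
$$
This is a function of $(\overline Z,Q_j)$, bounded by a constant $c_4$. Moreover,
$$
I(W_A;\overline Z,Q_j)\le L_N+I(\overline X^{(j)};Q_j)=o(n).
$$

Let $Q'$ consist of $l$ copies of $(\overline Z,Q_j)$, drawn independently of each other and of everything else given $W_A$. Then
$$
I(Q';\overline X^{(j)}|Q_j)\le I(Q';W_A)\le l\,I(W_A;\overline Z,Q_j)=o(n).
$$
Let $\widehat h_i(Q')$ be the average of $\widetilde w_i$ over the copies, so that $\|\widehat h_i-h_i\|_2\le c_4/\sqrt l$. By (16) and Pinsker's inequality, $\nu^{-1}\sum_i\mathbb E\bigl|\mathbb E[w_i|Q_j,Q']\bigr|\to0$. Consequently
$$
\frac1\nu\sum_i\mathbb Eh_i^2=\frac1\nu\sum_i\mathbb E[w_ih_i]\le\frac1\nu\sum_i\mathbb E[w_i\widehat h_i]+\frac{c_4}{\sqrt l}=o(1)+\frac{c_4}{\sqrt l}.
$$
Since $l$ is arbitrary, the left side tends to zero.

Finally, $h_i=\mathbb E[f_i|W_A^{(j)}]$, and any $N$ symbols lie in at most $N$ slots. Hence
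$$
\|f_i^{\le N}\|_2^2\le\sum_{|A|\le N}\bigl\|\mathbb E[f_i|W_A^{(j)}]\bigr\|_2^2 .
$$
The number of sets $A$ is fixed, so the lemma follows. ∎

The last lemma is a resilient extractor, in the sense of [25], which each user applies to its own data.

**Lemma A.4.** Let $\sigma_j$ map user $j$'s source alphabet to $\mathbb F_p$. Suppose that $\sigma(S)\in\mathbb F_p^K$ is nonconstant and takes the value $0$, and let $\mathcal H$ be the span of its values. There is $\gamma>0$, depending only on $\mu$ and $\sigma$, with the following property.

Fix $T_1>N$ slots of $m$ symbols each, and let $k\le\gamma(T_1-N)m$. Then there is a $k\times T_1m$ matrix $G$ over $\mathbb F_p$ such that, for every $|A|\le N$, the string $G\sigma(W)\in\mathcal H^k$ is uniform and independent of $W_A$ up to total variation $o(1)$ as $m\to\infty$. Its $j$th coordinates depend only on $W^{(j)}$.

*Proof.* A nonzero linear functional on $\mathcal H$ takes both a zero and a nonzero value on $\sigma(S)$. So every nontrivial Fourier coefficient of $\sigma(S)$ has modulus at most some $\xi<1$.

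Choose $G$ uniformly. Given $W_A$, the string is a translate of a sum of at least $(T_1-N)m$ independent terms. A nontrivial character of $\mathcal H^k$, composed with a uniform column of $G$, is a nontrivial character of $\mathcal H$ with probability at least $1/2$. By Parseval's identity and Cauchy–Schwarz, the expected squared $\ell_1$ distance from the uniform law is at most
$$
|\mathcal H|^k\Bigl(\frac{1+\xi^2}2\Bigr)^{(T_1-N)m}.
$$
This tends to zero for small $\gamma$. Sum over the finitely many sets $A$ and fix $G$. ∎

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] E. Tekin and A. Yener, "The Gaussian multiple access wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] M. Wiese and H. Boche, "Strong secrecy for multiple access channels," arXiv:1209.4557.

[4] D. Kobayashi, H. Yamamoto and T. Ogawa, "Secure multiplex coding attaining channel capacity in wiretap channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

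[5] S. M. Shah, S. Parameswaran and V. Sharma, "Previous messages provide the key to achieve Shannon capacity in a wiretap channel," arXiv:1404.5945.

[6] S. M. Shah and V. Sharma, "Enhancing secrecy rate region for recent messages for a slotted multiple access wiretap channel to Shannon capacity region," arXiv:1505.02085.

[7] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[8] T. M. Cover, A. El Gamal and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[9] G. Dueck, "A note on the multiple access channel with correlated sources," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[10] W. Kang and S. Ulukus, "A new data processing inequality and its applications in distributed source and channel coding," arXiv:cs/0611017.

[11] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

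[12] M. Heidari and S. S. Pradhan, "Structured mappings and conferencing common information for multiple-access channels," arXiv:1905.04760.

[13] S. Salehkalaibar and M. R. Aref, "Lossy transmission of correlated sources over multiple-access wiretap channels," *IET Commun.*, vol. 9, 2015.

[14] A. Bhangale, S. Khot, Y. P. Liu and D. Minzer, "On approximability of satisfiable $k$-CSPs: VII," arXiv:2411.15136.

[15] T. S. Han, "Slepian–Wolf–Cover theorem for networks of channels," *Inform. Control*, vol. 47, 1980.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[17] N. Sourlas, "Spin-glass models as error-correcting codes," *Nature*, vol. 339, 1989.

[18] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, 1995.

[19] E. Mossel, "Gaussian bounds for noise correlation of functions," *Geom. Funct. Anal.*, vol. 19, 2010.

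[20] R. Ahlswede, "Arbitrarily varying channels with states sequence known to the sender," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[21] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Labs Tech. J.*, vol. 63, 1984.

[22] A. Russell and H. Wang, "How to fool an unbounded adversary with a short key," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[23] A. Montanari, D. Reichman and O. Zeitouni, "On the limitation of spectral methods: From the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[24] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[25] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich and R. Smolensky, "The bit extraction problem or $t$-resilient functions," in *Proc. FOCS*, 1985.
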